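# A weighting subgradient algorithm that is nearly minimax optimal for every weight sequence in Lipschitz convex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider $m\ge2$ convex Lipschitz objectives on a compact convex set, and an arbitrary exogenous sequence of $T$ weight vectors. The error of the $k$th iterate is its optimality gap in the $k$th weighted problem. We give a deterministic algorithm that uses one weighted subgradient per iteration and no function values. For every weight sequence, its total error is within a factor $O(\log^{3/2}T)$ of the best worst-case error attainable for that sequence. The competitors may randomize, know all weights in advance, and observe values and subgradients of all objectives at their iterates. We also determine, up to a factor $O(\sqrt{\log T})$, the optimal error under any bound on the total variation of the weights. Up to this factor, the optimal average error is $T^{-2/(m+3)}$ for unrestricted weights and $T^{-1/(3-2^{1-m})}$ for variation at most one. Worst cases are taken over all dimensions, constants depend on $m$, and optimality refers to oracle calls.

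**Keywords** Multiobjective optimization · Weighting method · Subgradient method · Oracle complexity · Dynamic regret

## 1 Introduction

A multiobjective problem asks for compromises among several criteria. When the criteria are convex, the weakly Pareto optimal compromises are the minimizers of weighted sums, and the weights express the preferences of a decision maker; see Miettinen [14]. For nonsmooth problems, Bello Cruz [3] studied a subgradient method without scalarization. Bento, Cruz Neto, Santos and Souza [4] proposed the weighting subgradient algorithm (WSA), whose weights are exogenous and may change at every iteration.

It is proved in [4] that WSA converges to a Pareto optimal point under two conditions. Condition R1 requires one feasible point that is at least as good as every iterate in every objective. Condition R2 keeps all weights bounded away from zero. Condition R1 is restrictive: for $F(x)=(x,-x)$, it fails as soon as two iterates differ. Without it, the solution that the decision maker wants moves with the weights. How accurately can a subgradient method follow this solution?

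For constant weights, the optimal average gap after $T$ iterations has order $T^{-1/2}$; see Nemirovski and Yudin [15]. For weights of total variation $V\in[1,T]$, the restarting method of Besbes, Gur and Zeevi [6] gives $(V/T)^{1/3}$, a rate they prove optimal for general sequences of convex functions with noisy gradients. For unrestricted weights, running a separate method on each cell of a uniform grid, in the spirit of Hazan and Megiddo [13], gives $T^{-1/(m+1)}$. On related questions, see Sampaio [17] for the complexity of one Pareto stationary point, Bergou et al. [5] for smooth strongly convex fronts, Shafiei et al. [18] for time-varying objectives, and Assos et al. [2] for recurring comparators.

We answer the question, up to logarithmic factors, for a fixed number of Lipschitz convex objectives on compact convex sets of arbitrary dimension. Neither R1 nor R2 is assumed. Theorem 1 shows that a single algorithm is nearly minimax optimal *for each individual weight sequence*. It needs only the current weight vector and the weighted subgradient that WSA uses. Hence function values, separate subgradients, randomization and knowledge of future weights together improve the worst case by at most $O(\log^{3/2}T)$.

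Theorem 2 gives the optimal rate for all $m$, $T$ and $V$. For $V=1$ and $m=2,3,4,\dots$, the rates are
$$T^{-2/5},\quad T^{-4/11},\quad T^{-8/23},\quad\dots$$
For every fixed $m$, the theorem improves both of the bounds above for varying weights by a power of $T$.

Section 2 fixes the model and attaches a family of ellipsoids to each problem. Section 3 describes the algorithm, and Sect. 4 contains the upper and lower bounds. Section 5 evaluates the rates and compares them with WSA. Section 6 discusses limitations.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $P_C$ for the projection onto $C$, and $\preceq$ for the componentwise order. Inequalities between symmetric matrices refer to quadratic forms. Let $m\ge2$ and $d=m-1$. Let $\Delta\subset\mathbb R^m$ be the unit simplex and $\Pi$ its affine hull. The notation $a\lesssim b$ means that $a\le c_mb$, where $c_m$ depends only on $m$.

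An *instance* consists of:

- a nonempty compact convex set $C\subset\mathbb R^n$ of diameter at most $1$, with $n$ arbitrary;
- a map $F=(F_1,\dots,F_m)$ whose components are convex and $1$-Lipschitz on an open convex set containing $C$;
- selections $s_i(x)\in\partial F_i(x)$ for $x\in C$.

Other diameters and Lipschitz constants reduce to these by scaling. For $\lambda\in\Delta$ and $x\in C$, define the gap
$$\Gamma(\lambda,x)=\langle\lambda,F(x)\rangle-\min_{z\in C}\langle\lambda,F(z)\rangle\ge0 .$$
No feasible point improves every objective at $x$ by more than $\Gamma(\lambda,x)$. A point with zero gap is weakly Pareto optimal, and it is Pareto optimal if all $\lambda_i>0$.

**Definition 1** A *schedule* is a sequence $\Lambda=(\lambda^1,\dots,\lambda^T)$ in $\Delta$, with $T\ge2$. Its variation is $V(\Lambda)=\sum_{k<T}\|\lambda^{k+1}-\lambda^k\|$.

A *first-order method* is given $\Lambda$ and $C$. In round $k$ it chooses $x^k\in C$, as a function of a random seed and of earlier replies. It then receives $F(x^k)$ and $s_1(x^k),\dots,s_m(x^k)$. The *minimax error* of $\Lambda$ is
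$$\mathcal R(\Lambda)=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \mathbb E\sum_{k=1}^T\Gamma(\lambda^k,x^k).$$

For $X\subset\Pi$, we denote by $\tau(X)$ the number of rounds $k$ with $\lambda^k\in X$.

The next statement collects standard properties of the Legendre transform of the universal self-concordant barrier.

**Proposition 1** (See [16, Sects. 2.1–2.5]) *There is $\vartheta\ge1$, depending only on $m$, with the following property. Let $Y\subset\mathbb R^m$ be compact and convex, with nonempty interior, and let $\|y\|\le L$ on $Y$. Then there is a $C^2$ function $B:\mathbb R^m\to\mathbb R$ with positive definite Hessian such that, for all $\theta$:*

(i) *$\nabla B(\theta)\in Y$, and $\langle\theta,y-\nabla B(\theta)\rangle\le\vartheta$ for all $y\in Y$;*

(ii) *$\nabla^2B(\theta)\le L^2I$ and $\langle\nabla^2B(\theta)\theta,\theta\rangle\le\vartheta$;*

(iii) *if $\langle\nabla^2B(\theta)h,h\rangle\le\frac14$, then $\frac14\nabla^2B(\theta)\le\nabla^2B(\theta+h)\le4\nabla^2B(\theta)$.*

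Fix an instance. Adding constants to the objectives changes neither gaps nor subgradients, so we may assume that $|F_i|\le1$ on $C$. We apply Proposition 1, with $L=2\sqrt m$, to
$$Y=\{y\in\mathbb R^m:\ F(x)\preceq y\preceq(2,\dots,2)\text{ for some }x\in C\}.$$
For a *scale* $\varepsilon\in(0,1]$ and $\mu\in\Pi$, put
$$\Psi(\lambda)=\varepsilon B(-\lambda/\varepsilon),\qquad |u|_\mu=\varepsilon^{-1}\langle\nabla^2B(-\mu/\varepsilon)u,u\rangle^{1/2},$$
$$E(\mu,r)=\{\lambda\in\Pi:\ |\lambda-\mu|_\mu\le r\}.$$
We write $E_\varepsilon$ when the scale must be displayed. Note that
$$\|\nabla\Psi\|\le L,\qquad \langle\nabla^2\Psi(\mu)u,u\rangle=\varepsilon|u|_\mu^2. \tag{1}$$
These objects depend on the unknown $F$ and appear only in the analysis. The ellipsoids play the role that Macbeath regions play in the approximation of convex bodies; see [1].

**Lemma 1** *Let $\rho=1+1/(2\sqrt\vartheta)$.*

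(i) *If $\lambda\in E(\mu,1/2)$, then $\frac12|\cdot|_\mu\le|\cdot|_\lambda\le2|\cdot|_\mu$.*

(ii) *$E_\varepsilon(\mu,r)\subset E_{\varepsilon/\rho}(\mu,3r)$.*

(iii) *For each $\mu\in\Delta$ there is $z\in C$ such that $\Gamma(\lambda,z)\le(2\vartheta+1)\varepsilon$ for all $\lambda\in\Delta\cap E(\mu,1/2)$.*

*Proof* Item (i) restates Proposition 1(iii). By Proposition 1(ii), we may also apply Proposition 1(iii) with $\theta=-\mu/\varepsilon$ and $h=(\rho-1)\theta$. Thus passing from $\varepsilon$ to $\varepsilon/\rho$ multiplies $|u|_\mu$ by at most $2\rho\le3$, which proves (ii).

For (iii), let $y(\lambda)=-\nabla\Psi(\lambda)\in Y$. For $\lambda\in\Delta$, Proposition 1(i) gives
$$\langle\lambda,y(\lambda)\rangle\le\min_{y\in Y}\langle\lambda,y\rangle+\vartheta\varepsilon=\min_{x\in C}\langle\lambda,F(x)\rangle+\vartheta\varepsilon .$$
Choose $z\in C$ with $F(z)\preceq y(\mu)$. Using this inequality at $\lambda$ and then at $\mu$, we obtain
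$$\Gamma(\lambda,z)\le\langle\lambda,y(\mu)-y(\lambda)\rangle+\vartheta\varepsilon\le\langle\lambda-\mu,\nabla\Psi(\lambda)-\nabla\Psi(\mu)\rangle+2\vartheta\varepsilon .$$
By (1) and (i), the last inner product is at most $4\varepsilon|\lambda-\mu|_\mu^2\le\varepsilon$. □

**Lemma 2** *At any scale, every finite nonempty set $X\subset\Delta$ has subsets $\mathcal M$ and $\mathcal N$ such that:*

(i) *the sets $E(\mu,1/10)$, $\mu\in\mathcal M$, are pairwise disjoint;*

(ii) *the sets $E(\nu,1/600)$, $\nu\in\mathcal N$, cover $X$;*

(iii) *$|\mathcal N|\lesssim|\mathcal M|$, and no point lies in more than $6001^d$ of the sets $E(\nu,1/2)$, $\nu\in\mathcal N$.*

*Proof* Let $r\le1/10$, and suppose that $E(\lambda,r)$ and $E(\mu,r)$ share a point $\xi$. Then $|\cdot|_\mu\le2|\cdot|_\xi\le4|\cdot|_\lambda$, so $\lambda\in E(\mu,5r)$. Hence a maximal disjoint family of sets $E(\mu,r)$ centered in $X$ covers $X$ once the radii are multiplied by $5$. Taking $r=1/10$ and $r=1/3000$ gives $\mathcal M$ and $\mathcal N$.

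Fix $\lambda\in\Pi$, and consider those $\nu\in\mathcal N$ for which $\lambda\in E(\nu,1/2)$ or $\nu\in E(\lambda,1/2)$. By Lemma 1(i), they satisfy $|\nu-\lambda|_\lambda\le1$, and the $|\cdot|_\lambda$-balls of radius $1/6000$ about them are disjoint. Comparing volumes in $\Pi$, there are at most $6001^d$ of them. This proves both assertions in (iii), because the sets $E(\mu,1/2)$, $\mu\in\mathcal M$, cover $\mathcal N$. □

## 3 The algorithm

The algorithm keeps many copies of the projected subgradient method. Each copy is active only when the weight vector belongs to its own region of $\Delta$.

Let $\mathcal Q$ be the set of integer $m\times m$ matrices whose entries have absolute value at most $4000m^2\sqrt T$. Define
$$\Delta_Q=\{\lambda\in\Delta:\|Q\lambda\|\le3m\},\qquad \mathcal E=\mathcal Q\times\{2^{-1},2^{-2},\dots,2^{-\lceil\log_2T\rceil}\}.$$
Elements of $\mathcal E$ are written $e=(Q_e,\alpha_e)$.

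**Localized Weighting Subgradient Algorithm (LWSA)**

**Step 0:** For each $e\in\mathcal E$, choose $z_e\in C$ and set $W_e=1$. Set $k=1$.

**Step 1:** Read $\lambda^k$. With $\mathcal E_k=\{e:\lambda^k\in\Delta_{Q_e}\}$, compute
$$x^k=\frac{\sum_{e\in\mathcal E_k}\alpha_eW_ez_e}{\sum_{e\in\mathcal E_k}\alpha_eW_e}. \tag{2}$$

**Step 2:** Obtain $g^k=\sum_i\lambda_i^ks_i(x^k)$. For each $e\in\mathcal E_k$, update, in this order,
$$W_e\leftarrow W_e\big(1+\alpha_e\langle g^k,x^k-z_e\rangle\big),\qquad z_e\leftarrow P_C(z_e-\alpha_eg^k).$$
If $k<T$, increase $k$ by one and return to Step 1.

**Remark 1** The ingredients of Steps 1 and 2 come from online learning. They are sleeping experts [7], the multiplicative update of [9], the aggregation of steplengths in [11], and online gradient descent [19]. Proposition 2 follows the usual analysis of these devices. What is specific to our problem is the choice of regions and the proof that this choice is nearly optimal for every schedule.

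**Proposition 2** *LWSA is well defined, and $x^k\in C$ for all $k$. Put $\ell=1+\log|\mathcal E|$, so that $\ell\lesssim\log T$. For all $Q\in\mathcal Q$ and $z\in C$,*
$$\sum_{k:\ \lambda^k\in\Delta_Q}\langle g^k,x^k-z\rangle\le4\sqrt{\ell\,\tau(\Delta_Q)} .$$

*Proof* The set $\mathcal E_k$ is nonempty because $0\in\mathcal Q$. Let $r_e^k=\langle g^k,x^k-z_e^k\rangle$, where $z_e^k$ is the value of $z_e$ at the start of round $k$. By induction, $W_e>0$, $x^k\in C$ and $|r_e^k|\le1$. By (2), $\sum_{e\in\mathcal E_k}\alpha_eW_er_e^k=0$. Hence $\sum_eW_e=|\mathcal E|$ throughout.

Fix $e=(Q,\alpha)$ and put $t=\tau(\Delta_Q)$. The sums below run over the $t$ rounds in which $e$ is active. Since $W_e\le|\mathcal E|$ and $\log(1+a)\ge a-a^2$ for $|a|\le1/2$,
$$\sum r_e^k\le\frac{\log|\mathcal E|}{\alpha}+\alpha t .$$
Nonexpansiveness of $P_C$ gives
$$2\alpha\langle g^k,z_e^k-z\rangle\le\|z_e^k-z\|^2-\|z_e^{k+1}-z\|^2+\alpha^2 .$$
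Summing and combining the two estimates, we get $\sum\langle g^k,x^k-z\rangle\le\ell/\alpha+3\alpha t/2$.

If $t>4\ell$, an available steplength satisfies $\frac12\sqrt{\ell/t}<\alpha\le\sqrt{\ell/t}$, and the claim follows. Otherwise, the sum is at most $t\le2\sqrt{\ell t}$. □

## 4 Convergence analysis

We first bound the error of LWSA on one ellipsoid.

**Lemma 3** *Let $\varepsilon\in[T^{-1/2},1]$, $\mu\in\Delta$ and $t=\tau(E(\mu,1/300))$. The iterates of LWSA satisfy*
$$\sum_{k:\ \lambda^k\in E(\mu,1/600)}\Gamma(\lambda^k,x^k)\lesssim\varepsilon t+\sqrt{t\log T}.$$

*Proof* Let $S=\varepsilon^{-1}\nabla^2B(-\mu/\varepsilon)^{1/2}$ and $Q_0=1200\,m\,S(I-\mu\mathbf 1^{\top})$. For $\lambda\in\Delta$, we have $\|Q_0\lambda\|=1200\,m\,|\lambda-\mu|_\mu$. Since $\|S\|\le2\sqrt{mT}$, the columns of $Q_0$ have norm at most $3400m^{3/2}\sqrt T$.

Rounding the entries of $Q_0$ to nearest integers therefore gives $Q\in\mathcal Q$, with $\|(Q-Q_0)\lambda\|\le m$ on $\Delta$. Consequently,
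$$\Delta\cap E(\mu,1/600)\subset\Delta_Q\subset E(\mu,1/300).$$
Take $z$ from Lemma 1(iii). For $\lambda^k\in\Delta_Q$, convexity gives
$$0\le\Gamma(\lambda^k,x^k)\le\langle g^k,x^k-z\rangle+(2\vartheta+1)\varepsilon .$$
Sum over these rounds and apply Proposition 2. □

The next lemma is the source of our lower bounds on $\mathcal R$. It places several independent hard problems inside one instance. Each is based on the function $\max_l\sigma_lu_l$ with random signs, and we count revealed signs as Garg et al. [12, Lemma 8] do. The additional difficulty is that a method may explore one hard problem during rounds whose weights concern another. The construction makes such exploration costly outside a controlled set of rounds.

**Lemma 4** *Let $\kappa\ge1$. Let $h_1,\dots,h_T$ be affine functions on $\Pi$, with $|h_j|\le\kappa$ on $\Delta$, such that*
$$D_{kj}:=h_k(\lambda^k)-h_j(\lambda^k)\ge0\quad\text{for all }k,j.$$
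*For $i=1,\dots,M$, let $\varepsilon_i\in(0,1]$ and $I_i\subset J_i\subset H_i\subset\{1,\dots,T\}$, with the $J_i$ pairwise disjoint. Assume that*

(a) *$|I_i|\ge\varepsilon_i^{-2}$ and $|H_i|\le\kappa\varepsilon_i^{-2}$;*

(b) *$D_{kj}\ge\varepsilon_i/\kappa$ if $k\in I_i$ and $j\notin J_i$, and also if $k\notin H_i$ and $j\in J_i$.*

*Then $\mathcal R(\Lambda)\ge c\sum_i1/\varepsilon_i$, where $c>0$ depends only on $m$ and $\kappa$.*

*Proof* *The instances.* Write $h_j(\lambda)=-\langle\lambda,y^j\rangle$ on $\Pi$, where $y^j\in[-\kappa,\kappa]^m$. Put
$$K_i=\lceil8\kappa\varepsilon_i^{-2}\rceil,\qquad\delta_i=K_i^{-1/2}\ge\frac{\varepsilon_i}{3\kappa}.$$
Let $C$ be the polytope of all $x=(y,\pi,u)\in\mathbb R^m\times\mathbb R^M\times\prod_i\mathbb R^{K_i}$ for which some probability vector $p\in\mathbb R^T$ satisfies
$$y=\sum_jp_jy^j,\qquad\pi_i=\sum_{j\in J_i}p_j,\qquad|u_{il}|\le\delta_i\pi_i\quad\text{for all }i,l. \tag{3}$$
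For signs $\sigma_{il}\in\{-1,1\}$, define
$$G_\sigma(x)=\max\Big\{0,\ \max_{i,l}\big[\delta_i(4\pi_i-3)+\sigma_{il}u_{il}\big]\Big\},\qquad F(x)=y+G_\sigma(x)\mathbf 1 .$$
On $C$ we have $\|u\|\le\|\pi\|\le1$. Thus $C$ has diameter at most $2\sqrt{m\kappa^2+2}$, and it does not depend on $\sigma$. Each component of $F$ is convex and $3$-Lipschitz. Rescaling to the normalization of Sect. 2 affects only $c$.

If $p$ is concentrated at $k$ and $u_{il}=-\sigma_{il}\delta_i\pi_i$, then $G_\sigma=0$. Hence the minimum of $\langle\lambda^k,F\rangle$ on $C$ is $-h_k(\lambda^k)$. For any $x\in C$ and any representation (3),
$$\Gamma(\lambda^k,x)=\sum_jp_jD_{kj}+G_\sigma(x). \tag{4}$$

*The oracle.* Say that $x$ *probes* block $i$ if $\pi_i>1/2$. At most one block is probed. All affine pieces of an unprobed block are at most $\delta_i(5\pi_i-3)<0$.

If block $i$ is probed, the oracle reads its signs in order of decreasing $|u_{il}|$, breaking ties by index. It stops at the first $l$ with $\sigma_{il}=\operatorname{sgn}u_{il}$, where $\operatorname{sgn}0=1$, or when the block is exhausted. In the first case, this $l$ maximizes $\sigma_{il}u_{il}$. In both cases, the signs read determine $G_\sigma(x)$ and an active affine piece, whose gradient is used in the reply. If no block is probed, the zero piece is used.

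Draw the signs independently and uniformly, and fix a method. Let $\mathcal F_k$ be generated by its seed and by the signs read before round $k$. Then $x^k$ is $\mathcal F_k$-measurable, and the unread signs remain independent and uniform given $\mathcal F_k$. Each new sign stops the reading with probability at least $1/2$. So a probe reads at most two new signs in conditional expectation.

*The cost.* Charge round $k$ to block $i$ in either of the following $\mathcal F_k$-measurable cases.

1. $k\notin H_i$ and $x^k$ probes block $i$. By (4) and (b), the gap is at least $\varepsilon_i/(2\kappa)$.
2. $k\in I_i$ and block $i$ still has an unread sign. If $\pi_i\le7/8$, the gap is at least $\varepsilon_i/(8\kappa)$, again by (4) and (b). If $\pi_i>7/8$, an unread sign satisfies $\sigma_{il}u_{il}\ge0$ with conditional probability at least $1/2$, and then $G_\sigma(x^k)\ge\delta_i/2$.

In all cases, the conditional expected gap is at least $\varepsilon_i/(12\kappa)$. Each round is charged at most twice.

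Let $Z_i$ be the number of rounds charged to block $i$. Suppose first that, with probability at least $1/2$, some sign of this block is never read. Then $\mathbb EZ_i\ge|I_i|/2$. Otherwise, counting the signs read gives
$$K_i/2\le2\,\mathbb E[\text{number of probes of block }i]\le2(|H_i|+\mathbb EZ_i),$$
and hence $\mathbb EZ_i\ge\kappa\varepsilon_i^{-2}$. In both cases, $\mathbb EZ_i\ge\varepsilon_i^{-2}/2$.

The expected total gap is therefore at least $(48\kappa)^{-1}\sum_i1/\varepsilon_i$. This remains true for some fixed $\sigma$. □

We now show that frequently visited ellipsoids of *one* instance produce *another* instance that is hard for every method.

**Lemma 5** *Fix an instance and a scale $\varepsilon$. Let $\mu_1,\dots,\mu_M\in\Delta$ be such that the sets $E(\mu_i,1/10)$ are pairwise disjoint and $\tau(E(\mu_i,1/100))\ge\varepsilon^{-2}$. Then $\mathcal R(\Lambda)\gtrsim M/\varepsilon$.*

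*Proof* Fix $i$. Let $U(\nu,r)$ denote the closed balls in $\Pi$ for the norm $|\cdot|=100|\cdot|_{\mu_i}$. Call $(\nu,r)$ admissible if $r\in\{1,\frac12,\frac14,\dots\}$ and
$$|\nu-\mu_i|\le10(1-r),\qquad\tau(U(\nu,r))\ge(r^2\varepsilon)^{-2}.$$
The pair $(\mu_i,1)$ is admissible. Since $\tau\le T$, there is an admissible pair $(\nu,r)$ with smallest $r$. Put $\varepsilon_i=r^2\varepsilon$. Let $I_i$, $J_i$ and $H_i$ consist of the rounds whose weights lie in $U(\nu,r)$, $U(\nu,2r)$ and $U(\nu,3r)$, respectively.

Every $\nu'\in U(\nu,3r)$ satisfies $|\nu'-\mu_i|\le10-7r\le10(1-r/2)$. This has two consequences. First, $U(\nu,3r)\subset E(\mu_i,1/10)$, so the sets $J_i$ are pairwise disjoint. Second, the minimality of $r$ gives $\tau(U(\nu',r/2))<16\varepsilon_i^{-2}$. At most $13^d$ such balls are needed to cover $U(\nu,3r)$, so $|H_i|\le16\cdot13^d\varepsilon_i^{-2}$.

Define
$$h_j(\lambda)=\Psi(\lambda^j)-\Psi(\lambda^1)+\langle\nabla\Psi(\lambda^j),\lambda-\lambda^j\rangle .$$
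By (1), $|h_j|\le3L$ on $\Delta$. By convexity, $D_{kj}\ge0$.

Let $(k,j)$ be one of the pairs in Lemma 4(b). The segment $[\lambda^j,\lambda^k]$ has $|\cdot|$-length $a>r$, and one of its endpoints lies in $U(\nu,2r)$. It therefore contains a subsegment of length $r$ inside $U(\nu,3r)$. With $v=(\lambda^k-\lambda^j)/a$, Taylor's formula reads
$$D_{kj}=\int_0^a(a-s)\,\langle\nabla^2\Psi(\lambda^j+sv)v,v\rangle\,ds .$$
On the subsegment, the quadratic form is at least $\varepsilon/40000$, by (1) and Lemma 1(i). The integral of $a-s$ over a subinterval of length $r$ is at least $r^2/2$. Thus $D_{kj}\ge\varepsilon_i/80000$.

Lemma 4 now applies, with $\kappa$ depending only on $m$. It gives $\mathcal R(\Lambda)\gtrsim\sum_i1/\varepsilon_i\ge M/\varepsilon$. □

**Theorem 1** *For every schedule $\Lambda$ of length $T\ge2$ and every instance, the iterates of LWSA satisfy*
$$\sum_{k=1}^T\Gamma(\lambda^k,x^k)\lesssim(\log T)^{3/2}\,\mathcal R(\Lambda).$$

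*Proof* Consider the scales $1,\rho^{-1},\rho^{-2},\dots$. Call round $k$ *heavy at scale $\varepsilon$* if $\tau(E_\varepsilon(\lambda^k,1/100))\ge\varepsilon^{-2}$. Every round is heavy at scale $1$, and none is heavy at a scale below $T^{-1/2}$. Let $\mathcal K_\varepsilon$ be the set of rounds whose smallest heavy scale is $\varepsilon$. These sets partition the rounds, and the number of nonempty ones is $\lesssim\log T$.

Fix a nonempty $\mathcal K_\varepsilon$, and apply Lemma 2 at scale $\varepsilon$ to $\{\lambda^k:k\in\mathcal K_\varepsilon\}$. Lemma 5 applies to $\mathcal M$, so
$$|\mathcal N|/\varepsilon\lesssim|\mathcal M|/\varepsilon\lesssim\mathcal R(\Lambda).$$
The rounds in $\mathcal K_\varepsilon$ are not heavy at scale $\varepsilon/\rho$. By Lemma 1(ii), each $\nu\in\mathcal N$ therefore satisfies
$$\tau(E_\varepsilon(\nu,1/300))\le\tau(E_{\varepsilon/\rho}(\nu,1/100))<\rho^2\varepsilon^{-2}.$$
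Since gaps are nonnegative, summing Lemma 3 over $\mathcal N$ yields
$$\sum_{k\in\mathcal K_\varepsilon}\Gamma(\lambda^k,x^k)\lesssim\frac{|\mathcal N|\sqrt{\log T}}{\varepsilon}\lesssim\sqrt{\log T}\ \mathcal R(\Lambda).$$
Summation over the scales finishes the proof. □

We turn to explicit rates. For $V>0$ and $j=0,\dots,d$, put
$$p_j=3+\frac{m-j-3}{2^{j+1}},\qquad N_j=V^{1-2^{-j}}\varepsilon^{2-p_j},\qquad N(V,\varepsilon)=\max\Big\{1,\min_jN_j\Big\}.$$
If $q_j>0$ is defined by $q_j^{2^j}=(V/\varepsilon)\,\varepsilon^{(d-j)/2}$, then
$$N_j=\frac{V}{\varepsilon q_j}=q_j^{2^j-1}\varepsilon^{-(d-j)/2}. \tag{5}$$
The term $N_0=\varepsilon^{-d/2}$ is the classical order for approximation by polytopes, due to Dudley [10] and to Bronshtein and Ivanov [8]. Like their arguments, the next proof displaces points along normals and compares volumes. We do this at several radii, in order to exploit the length of the schedule.

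**Lemma 6** *Fix an instance and a scale $\varepsilon$, and let $V(\Lambda)\le V$. Let $\mathcal M\subset\{\lambda^1,\dots,\lambda^T\}$ be such that the sets $E(\mu,1/10)$, $\mu\in\mathcal M$, are pairwise disjoint. Then $|\mathcal M|\lesssim N(V,\varepsilon)$.*

*Proof* Identify $\Pi$ isometrically with $\mathbb R^d$, and let $\psi$ be the restriction of $\Psi$ to $\Pi$. Let $a_1(\mu)\le\dots\le a_d(\mu)$ be the semiaxes of $E(\mu,1)$. By (1), the eigenvalues of $\nabla^2\psi(\mu)$ are $\varepsilon/a_l(\mu)^2$. Put
$$\omega_r(a)=\min\{a/r,1\}\,(1+r\varepsilon/a^2).$$
We claim that every Euclidean ball $U\subset\Pi$ of radius $r$ satisfies
$$\sum_{\mu\in\mathcal M\cap U}\ \prod_{l=1}^d\omega_r(a_l(\mu))\lesssim1. \tag{6}$$

Let $U'$ be the concentric ball of radius $2r$. The map $\lambda\mapsto\lambda+r\nabla\psi(\lambda)$ is injective, since $\psi$ is convex. It sends $U'$ into a ball of radius $(2+L)r$. Hence
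$$\int_{U'}\det(I+r\nabla^2\psi)\lesssim r^d .$$
For $\mu\in\mathcal M\cap U$, the set $U'\cap E(\mu,1/10)$ contains an ellipsoid with semiaxes $\min\{a_l(\mu),r\}/10$. On it, the integrand is at least $4^{-d}\prod_l(1+r\varepsilon/a_l(\mu)^2)$, by Lemma 1(i). These ellipsoids are disjoint, which proves (6).

We have $\omega_r(a)\ge1$ for $a\ge r$, and $\omega_r(a)=a/r+\varepsilon/a$ for $a\le r$. It follows that
$$\omega_r(a)\ge1/b\quad\text{if }b\ge1\text{ and }a\le\varepsilon b,\qquad\qquad\omega_1(a)\ge\sqrt\varepsilon\quad\text{for all }a>0. \tag{7}$$

Fix $j\in\{0,\dots,d\}$ and $q\ge1$, and set $r_l=\varepsilon q^{2^{l-1}}$. Define the *type* of $\mu$ as the largest $t\in\{0,\dots,j\}$ such that $a_l(\mu)\le r_l$ for all $l\le t$.

Suppose that $\mu$ has type $t<j$. Then $a_l(\mu)>r_{t+1}$ for all $l>t$. For $r=r_{t+1}$, its product in (6) is thus at least $\prod_{l\le t}q^{-2^{l-1}}=q^{1-2^t}$. The polygonal line through the schedule is covered by at most $1+V/r$ balls of radius $r$. So the number of points of type $t$ is
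$$\lesssim\Big(1+\frac V{\varepsilon q^{2^t}}\Big)q^{2^t-1}=q^{2^t-1}+\frac V{\varepsilon q}.$$
For type $j$, use one ball of radius $1$ containing $\Delta$. By (7), each product is at least $q^{1-2^j}\varepsilon^{(d-j)/2}$. Adding over the types, we obtain
$$|\mathcal M|\lesssim\frac V{\varepsilon q}+q^{2^j-1}\varepsilon^{-(d-j)/2}. \tag{8}$$

If $q_j\ge1$, then (5) and (8) with $q=q_j$ give $|\mathcal M|\lesssim N_j$. If $q_j<1$, then $V/\varepsilon<N_j$. In that case, (8) with the pair $(d,1)$ in place of $(j,q)$ gives $|\mathcal M|\lesssim1+N_j$. Now minimize over $j$. □

**Theorem 2** *For $T\ge2$ and $V>0$, let*
$$\varepsilon_m(T,V)=\max\Big\{T^{-1/2},\ \min_{0\le j\le m-1}\big(V^{1-2^{-j}}/T\big)^{1/p_j}\Big\}.$$

(i) *For every instance and every schedule of length $T$ with $V(\Lambda)\le V$, the iterates of LWSA satisfy*
$$\frac1T\sum_{k=1}^T\Gamma(\lambda^k,x^k)\lesssim\sqrt{\log T}\ \varepsilon_m(T,V).$$

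(ii) *There is a schedule of length $T$, with $V(\Lambda)\le V$ and all $\lambda_i^k\ge1/(2m)$, such that $\mathcal R(\Lambda)/T\gtrsim\varepsilon_m(T,V)$.*

*Proof* Put $\varepsilon=\varepsilon_m(T,V)$. By the definitions, $\varepsilon\in[T^{-1/2},1]$ and $N(V,\varepsilon)=\varepsilon^2T$.

(i) Apply Lemma 2 to $\{\lambda^1,\dots,\lambda^T\}$, and put $t_\nu=\tau(E(\nu,1/300))$ for $\nu\in\mathcal N$. By Lemmas 2 and 6, we have $\sum_\nu t_\nu\lesssim T$ and $|\mathcal N|\lesssim\varepsilon^2T$. Lemma 3 and the Cauchy–Schwarz inequality give
$$\sum_k\Gamma(\lambda^k,x^k)\lesssim\varepsilon T+\sqrt{|\mathcal N|\,T\log T}\lesssim\varepsilon T\sqrt{\log T}.$$

(ii) We construct a grid with at least $\varepsilon^2T$ points that can be traversed by a path of length at most $V$.

If $V\le\varepsilon$, then $N_d\le1$ and $\varepsilon^2T=1$. In this case, put $t_1=\dots=t_d=1$. If $V>\varepsilon$, use continuity to choose $q>1$ such that
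$$q\,t_1\cdots t_d=V/\varepsilon,\qquad\text{where }t_l=\min\{q^{2^{l-1}},\varepsilon^{-1/2}\}.$$
Let $j$ be the number of indices $l$ with $q^{2^{l-1}}\le\varepsilon^{-1/2}$. Then $q=q_j$, and $t_1\cdots t_d=N_j$ by (5). In both cases,
$$P:=t_1\cdots t_d\ge N(V,\varepsilon)=\varepsilon^2T .$$

Use orthonormal coordinates $w$ on $\Pi$, with origin at the barycenter of $\Delta$. Put $c=m^{-2}2^{-d}$, and consider the grid
$$w_l=c\,\varepsilon\,t_lk_l,\qquad k_l\in\mathbb Z,\quad0\le k_l<t_l .$$
It has $\prod_l\lceil t_l\rceil\ge P$ points. Each satisfies $\|w\|\le c\sqrt d\le1/(2m)$, so it is a weight vector with all entries at least $1/(2m)$.

If $V\le\varepsilon$, the grid is a single point. Otherwise, traverse it back and forth through adjacent points, with $k_1$ varying fastest and $k_d$ slowest. The number of steps in direction $l$ is at most $2^dP/(t_1\cdots t_{l-1})$. Moreover, $t_l\le q\,t_1\cdots t_{l-1}$. Indeed, the right side equals $q^{2^{l-1}}$ unless an earlier factor equals $\varepsilon^{-1/2}$, and then the inequality is immediate. The path therefore has length at most $d\,2^dc\,\varepsilon qP\le V$.

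Put $K=\lceil\varepsilon^{-2}\rceil\le T$ and $M=\lfloor T/K\rfloor$, so that $\varepsilon^2T/4\le M\le P$. Divide the rounds into $M$ consecutive intervals $I_i$, with $K\le|I_i|\le2K$. On $I_i$, use the $i$th point of the path as the weight vector.

Let $h_k$ be the tangent affine function at $\lambda^k$ of
$$\varphi(w)=\sum_l\frac{w_l^2}{c^2\varepsilon t_l^2}.$$
At grid points, $0\le\varphi\le d$ and $|\partial_l\varphi|\le2/c$. Thus $|h_k|\lesssim1$ on $\Delta$. For two rounds with grid indices $(k_l)$ and $(k_l')$, the quantity $D$ of Lemma 4 equals $\varepsilon\sum_l(k_l-k_l')^2$. It is at least $\varepsilon$ if the rounds lie in different intervals.

Lemma 4, with $J_i=H_i=I_i$ and $\varepsilon_i=\varepsilon$, gives $\mathcal R(\Lambda)\gtrsim M/\varepsilon\ge\varepsilon T/4$. □

**Corollary 1** *Given an instance and any infinite sequence of weights, restart LWSA on consecutive blocks of lengths $2,4,8,\dots$. Then $\Gamma(\lambda^k,x^k)\to0$ along a set of indices of density one. Every cluster point along this set is weakly Pareto optimal, and it is Pareto optimal if R2 holds.*

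*Proof* By Theorem 2(i), a block of length $b$ contributes $\lesssim b^{(m+1)/(m+3)}\sqrt{\log b}$ to the sum of the gaps. So the Cesàro means of the nonnegative gaps tend to zero, which implies the first assertion. For the second, pass to a further subsequence on which the weights converge, and use the continuity of $\Gamma$. □

**Remark 2** Suppose that $g^k$ is replaced by a random vector of norm at most $1$, whose conditional expectation is a subgradient of $\langle\lambda^k,F\rangle$ at $x^k$. Proposition 2 still holds for every realization. Lemma 3 holds in expectation, because its $Q$ and $z$ are not random. Hence Theorems 1 and 2(i) hold in expectation for every fixed schedule.

## 5 Examples

We evaluate the rates for small $m$, and then show that WSA with bounded steplengths fixed in advance does not attain them.

**Example 1** For $V=1$, the smallest exponent $p_j$ is $p_{m-1}=3-2^{1-m}$. For unrestricted weights, let $V\to\infty$, so that only $p_0=(m+3)/2$ remains relevant. This gives Table 1.

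**Table 1** Optimal average gap, up to a factor $O(\sqrt{\log T})$

| Objectives | $V(\Lambda)\le1$ | Unrestricted weights |
|---|---|---|
| $2$ | $T^{-2/5}$ | $T^{-2/5}$ |
| $3$ | $T^{-4/11}$ | $T^{-1/3}$ |
| $4$ | $T^{-8/23}$ | $T^{-2/7}$ |
| $m$ | $T^{-1/(3-2^{1-m})}$ | $T^{-2/(m+3)}$ |

Intermediate values of $j$ also matter. For three objectives,
$$\varepsilon_3(T,V)=\max\big\{T^{-1/2},\ \min\{V^{3/11}T^{-4/11},\ V^{2/11}T^{-4/11},\ T^{-1/3}\}\big\}.$$
The regime changes at $V=T^{-1/2}$, $V=1$ and $V=T^{1/6}$. LWSA attains all four regimes without knowing $V$.

**Example 2** On our instances, the iteration of WSA in [4] is
$$x^{k+1}=x^k+\gamma_k\big(P_C(x^k-\alpha_kg^k)-x^k\big).$$
Let $a\ge1$, and fix any $\alpha_k\in(0,a]$ and $\gamma_k\in(0,1)$. They may depend on $T$, but not on the schedule. We exhibit an instance and a schedule with $V(\Lambda)\le1$ on which the average gap is at least $T^{-1/3}/(12a)$. Take $C=[-1/2,1/2]$ and $x^1=0$, and put $\beta=\sum_{k<T}\gamma_k\alpha_k$.

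If $\beta\ge T^{2/3}$, take constant weights and $F_i(x)=|x|$, with $s_i(0)=1$. Then
$$|x^k|+|x^{k+1}|\ge|x^{k+1}-x^k|\ge\gamma_k\alpha_k/(2a),$$
so the total gap is at least $\beta/(4a)$.

If $\beta<T^{2/3}$, take $F_1(x)=x$ and $F_i(x)=-x$ for $i\ge2$. Put $\delta=T^{-1/3}/3$ and $\lambda_1^k=(1+\zeta_k\delta)/2$, with the other weights equal. Here $\zeta_1=1$, and the sign $\zeta_k$ differs from $\zeta_{k-1}$ exactly when $\zeta_{k-1}x^k<-1/4$. This schedule is determined by the steplengths.

Every gap equals $\delta(\zeta_kx^k+1/2)\ge\delta/4$. The iterates travel at most $\delta\beta$, and each change of sign requires a further distance of at least $1/4$. Each change adds at most $\sqrt2\,\delta$ to the variation. Hence $V(\Lambda)\le4\sqrt2\,\delta^2\beta<1$.

The stopping tests of WSA are not triggered in either case.

## 6 Conclusion

For a fixed number of Lipschitz convex objectives on a compact convex set, one weighted subgradient per iteration suffices to follow any exogenous weight sequence nearly as well as any first-order method can in the worst case. We also obtained the optimal rate, up to a logarithmic factor, under every variation budget.

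The guarantees concern cumulative gaps rather than every iterate. The lower bounds use instances whose dimension grows with $T$. An iteration of LWSA makes one oracle call, but it may need $O(T^{m^2/2}\log T)$ projections, with a large constant. It remains open whether the same accuracy can be reached with few projections per iteration, and whether the logarithmic factors are necessary.
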